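# Optimal Uniform Concentration and Linearization for Two-Sample Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Huo (2024), extending Maurer and Pontil (2019), bound the deviation of a nonlinear two-sample statistic uniformly over a class of transforms. Their bound is a Gaussian complexity multiplied by two Lipschitz seminorms, plus a bounded-differences term. We improve both terms. Our complexity term stays finite without the second-order Lipschitz assumption, and it is optimal up to a universal constant for all values of the parameters. Our confidence term is of Talagrand type: it involves the true variance, with the optimal constant.

We also show that the statistic is uniformly close to its Hájek projection, with an error of the order of the squared critical radius of the class. This gives a two-sided estimate of the uniform deviation, and fast rates. The remainder bound is attained for every finite Euclidean index set of at most exponential size. We apply the results to the Maximum Mean Discrepancy (MMD) with arbitrary sample sizes and to minimum-MMD estimation.

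## 1. Introduction

Many learning procedures select a transform of the data by optimizing a two-sample statistic. Their analysis needs a bound that holds for all candidate transforms at once.

Let $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_n)$ be independent i.i.d. samples. Put $N=m+n$ and $\mathbf Z=(Z_1,\dots,Z_N)=(\mathbf X,\mathbf Y)$. Let $\mathcal H$ be a class of pairs $h=(h_{\mathcal X},h_{\mathcal Y})$ of maps into $\mathcal U\subseteq\mathbb R^d$. We write $h(Z_i)$ for the appropriate component applied to $Z_i$, and $h(\mathbf Z)=(h(Z_i))_{i\le N}$. For a statistic $f:\mathcal U^N\to\mathbb R$, set

$$F_h=f(h(\mathbf Z)),\qquad T=\sup_{h\in\mathcal H}|F_h-\mathbb EF_h|,\qquad \sigma^2=\sup_{h\in\mathcal H}\operatorname{Var}F_h .$$

Let $g$ be the expected Gaussian complexity of $\mathcal H$ divided by $N$, and let $t=\log(4/\delta)$. The main theorem of Ni and Huo (2024) says that, with probability at least $1-\delta$,

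$$T\lesssim (A+J)g+B\sqrt{t/N}.\tag{1.1}$$

Here $A$ and $J$ are Lipschitz constants for the first and the mixed second differences of $f$, and $B$ bounds the first differences. Let $K$ bound the mixed second differences; $K=2NB$ is always allowed. We prove

$$T\le C\min\Big\{(A+J)g,\ \sqrt{ABg},\ B\Big\}+\sigma\sqrt{2t}+C\min\Big\{\frac{(B+K)t}{N},\ B\sqrt{\frac tN}\Big\}.\tag{1.2}$$

Since $\sigma\le B/\sqrt N$, this implies (1.1) up to a universal constant. Our contributions are as follows.

1. *An optimal complexity term.* Inequality (1.2) allows $J=\infty$. For all $A,B,J,g,N$, it gives the exact order of the largest possible value of $\mathbb ET$.
2. *The true variance.* The leading confidence term is $\sigma\sqrt{2t}$, as for sample averages.
3. *Uniform linearization.* The process $F_h-\mathbb EF_h$ equals an ordinary empirical process up to a remainder of order $K(r_*^2+t/N)$, where $r_*$ is a critical radius. We prove a matching lower bound.
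4. *Unequal sample sizes.* The upper bounds hold with weights, so no condition on $m/n$ is needed.

Section 2 gives motivating examples, and Section 3 reviews earlier inequalities. The main results are in Section 4, and applications are in Sections 5 and 6. Section 7 compares other approaches, and Section 8 concludes. Proofs are in Appendix A. Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

## 2. Motivation

### 2.1 Statistics with strong interactions

Let $m=n\ge2$, and let $f$ be the Wasserstein-1 distance between the two empirical measures. One may take $A=2$ and $B=2\operatorname{diam}\mathcal U$. Already for $\mathcal U=\{0,1\}$, the statistic is $|\bar x-\bar y|$ and has a mixed difference equal to $2/n$. Hence $J\ge4N$, and (1.1) is vacuous when $g\asymp N^{-1/2}$. For bounded $\mathcal U$, inequality (1.2) then gives a deviation of order at most $N^{-1/4}$, in any dimension.

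### 2.2 Nearly degenerate statistics

A generative model trained with MMD seeks transforms under which the two distributions nearly agree. For such transforms, the squared empirical MMD fluctuates much less than $N^{-1/2}$. The term $B\sqrt{t/N}$ prevents (1.1) from reflecting this.

### 2.3 Unbalanced samples

For the squared MMD with $m\le n$, the constant $J$ is of order $N^2/m^2$. If $g\asymp N^{-1/2}$, the first term of (1.1) is of order $n^{3/2}/m^2$. The bound therefore gets worse as the second sample grows.

## 3. Earlier inequalities and what they leave open

### 3.1 Maurer and Pontil (2019); Ni and Huo (2024)

Write $|\cdot|$ for the Euclidean norm. For a Euclidean set $\Theta$, let $\mathcal G(\Theta)=\mathbb E\sup_{\theta\in\Theta}\langle\zeta,\theta\rangle$, where $\zeta$ is standard Gaussian. The partial difference operator is

$$D^i_{yy'}f(\mathbf u)=f(\dots,u_{i-1},y,u_{i+1},\dots)-f(\dots,u_{i-1},y',u_{i+1},\dots).$$

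With suprema over all arguments and all $i\ne j$, define

$$M_{\rm Lip}(f)=N\sup\frac{D^i_{yy'}f(\mathbf u)}{|y-y'|},\qquad J_{\rm Lip}(f)=N^2\sup\frac{D^j_{zz'}D^i_{yy'}f(\mathbf u)}{|y-y'|},\qquad M(f)=N\sup D^i_{yy'}f(\mathbf u).$$

**Lemma 3.1** (Ni and Huo, 2024, main theorem). *Suppose that these seminorms are finite and that $\mathcal H$ has finite covering numbers in the supremum norm. Let $\mathcal H(\mathbf Z)=\{h(\mathbf Z):h\in\mathcal H\}$. With probability at least $1-\delta$,*

$$T\le\frac{\sqrt{2\pi}}N\big(2M_{\rm Lip}(f)+J_{\rm Lip}(f)\big)\,\mathbb E\mathcal G(\mathcal H(\mathbf Z))+M(f)\sqrt{\frac{\log(2/\delta)}N}.$$

This is the two-sample form of the inequality of Maurer and Pontil (2019), which develops Maurer (2015). To our knowledge, it is the best published bound under these hypotheses.

### 3.2 Inequalities involving the variance

For suprema of sums, Talagrand's inequality replaces the bounded-differences constant by the variance. Sharp versions are due to Bousquet (2002) and Klein and Rio (2005). For a single nonlinear statistic with small mixed differences, Maurer (2019) proves a Bernstein inequality, and Maurer and Pontil (2018) study variance estimation and normal approximation. Götze and Sambale (2016) bound the tail of a single statistic after removal of its linear part.

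### 3.3 Remaining questions

The results of Section 3.2 concern either sums or a single statistic. They do not give a variance-sensitive or localized form of Lemma 3.1. Nor do they determine its correct dependence on $J_{\rm Lip}(f)$. The next section addresses these points.

## 4. Main result: Optimal uniform concentration and linearization

### 4.1 Main results

Fix weights $w_1,\dots,w_N>0$ with sum one, and define the effective sample size $n_w=1/\max_iw_i$. Note that $\sum_iw_i^2\le1/n_w$.

**Assumption 4.1.** There are $A,B,K\in(0,\infty)$ and $J\in(0,\infty]$ such that, for all $i\ne j$ and all arguments,

$$|D^i_{yy'}f(\mathbf u)|\le w_i\min\{A|y-y'|,\,B\},\qquad |D^j_{zz'}D^i_{yy'}f(\mathbf u)|\le w_iw_j\min\{J|y-y'|,\,K\}.$$

When $J=\infty$, terms containing $J$ are omitted from all minima.

All maps are assumed measurable, and $\mathcal H$ is assumed countable. Classes with finite covering numbers in the supremum norm are covered by passing to a countable dense subclass. For $\mathcal H'\subseteq\mathcal H$ and independent standard Gaussian vectors $\zeta_i$ in $\mathbb R^d$, put

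$$g(\mathcal H')=\mathbb E_{\mathbf Z}\,\mathbb E_\zeta\sup_{h\in\mathcal H'}\sum_{i=1}^N\sqrt{\frac{w_i}{n_w}}\,\langle\zeta_i,h(Z_i)\rangle,\qquad g=g(\mathcal H).$$

For $w_i=1/N$, we have $n_w=N$ and $g=\mathbb E\mathcal G(\mathcal H(\mathbf Z))/N$. In that case $A,J,B$ can be any positive upper bounds for $M_{\rm Lip}(f),J_{\rm Lip}(f),M(f)$, and one can take $K=\min\{2NB,\,J\operatorname{diam}\mathcal U\}$. Thus Assumption 4.1 adds nothing to the hypotheses of Lemma 3.1.

**Theorem 4.2.** *Under Assumption 4.1, let $\delta\in(0,1)$ and $t=\log(4/\delta)$, and put*

$$\Phi=\min\Big\{(A+J)g,\ \sqrt{ABg},\ B\Big\},\qquad \Lambda=\min\Big\{\frac{(B+K)t}{n_w},\ B\sqrt{\frac t{n_w}}\Big\}.$$

*With probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}|F_h-\mathbb EF_h|\le C\Phi+\sigma\sqrt{2t}+C\Lambda .$$

The proof is in Section A.3. The Efron–Stein inequality gives $\sigma^2\le B^2/(2n_w)$, so integrating the tail yields

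$$\mathbb ET\le C\big(\Phi+B/\sqrt{n_w}\big).\tag{4.1}$$

The coefficient $\sqrt2$ cannot be lowered. This is seen from a single sample average, by letting $N\to\infty$ and then $\delta\to0$.

Our second theorem identifies the leading part of the deviation. Define the Hájek projection and its remainder by

$$L_h=\sum_{i=1}^N\big(\mathbb E[F_h\mid Z_i]-\mathbb EF_h\big),\qquad R_h=F_h-\mathbb EF_h-L_h .$$

For $\Delta>0$, let

$$\rho_\Delta(y,y')=\min\{1,\,|y-y'|/\Delta\},\qquad d_\Delta(h,h')^2=\sum_iw_i\,\mathbb E\rho_\Delta\big(h(Z_i),h'(Z_i)\big)^2 .$$

**Definition 4.3** (Critical radius). Let $J<\infty$ and $\Delta=K/J$. A number $r>0$ is *admissible* if $\mathcal H$ is a union of sets $\mathcal H_1,\dots,\mathcal H_Q$, each of $d_\Delta$-diameter at most $r$, such that

$$1+\log Q\le n_wr^2\qquad\text{and}\qquad \max_{l\le Q}g(\mathcal H_l)\le\Delta r^2 .$$

The *critical radius* $r_*$ is the smaller of $1$ and the infimum of the admissible numbers.

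**Theorem 4.4.** *Suppose that Assumption 4.1 holds with $J<\infty$. For every $q\ge2$,*

$$\Big\|\sup_{h\in\mathcal H}|R_h|\Big\|_q\le CK\Big(r_*^2+\frac q{n_w}\Big),\tag{4.2}$$

*and the critical radius satisfies*

$$\frac K{n_w}\le Kr_*^2\le C\Big(Jg+\frac K{n_w}\Big).\tag{4.3}$$

*Let $\mu=\mathbb E\sup_h|L_h|$ and $t=\log(4/\delta)$. With probability at least $1-\delta$, we have both $\sup_h|R_h|\le CK(r_*^2+t/n_w)$ and*

$$|T-\mu|\le\sigma\sqrt{2t}+2\sqrt{\frac{B\mu t}{n_w}}+C\Big(Kr_*^2+\frac{(B+K)t}{n_w}\Big).\tag{4.4}$$

The proof is in Section A.2. It uses no differentiability and no differences of order higher than two. In particular, $|\mathbb ET-\mu|\le CKr_*^2$. Both theorems use only the independence of $Z_1,\dots,Z_N$, so they apply to any number of samples.

### 4.2 Discussion: Optimality

In this subsection $w_i=1/N$ and $N\ge2$. For a finite set $\Theta\subset\mathbb R^p$, a *location model on $\Theta$* is defined as follows. All observations are uniform on a cube $\{\pm1\}^Q$, and both samples are transformed by

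$$h_\theta(\xi)=(\lambda\xi,\theta),\qquad\theta\in\Theta,$$

for some fixed $Q\ge1$ and $\lambda>0$. Then $d_\Delta(h_\theta,h_{\theta'})=\rho_\Delta(\theta,\theta')$, and the subclass indexed by $\Theta'\subseteq\Theta$ has complexity $\mathcal G(\Theta')/\sqrt N$. Hence $r_*$ depends only on $\Theta$, $N$ and $K/J$.

**Theorem 4.5.**

*(i) Let $A,B,g_0\in(0,\infty)$ and $J\in(0,\infty]$. There exist a Euclidean set $\mathcal U$, a distribution for the observations, a finite class with $g\le g_0$, and a permutation-invariant $f$ with $M_{\rm Lip}(f)\le A$, $M(f)\le B$ and $J_{\rm Lip}(f)\le J$, such that*

$$\mathbb ET\ge c\Big(\min\big\{(A+J)g_0,\ \sqrt{ABg_0},\ B\big\}+\frac B{\sqrt N}\Big).$$

*(ii) Let $J,K\in(0,\infty)$, and let $\Theta\subset\mathbb R^p$ be any nonempty set with at most $e^N$ points. There exist a location model on $\Theta$ and a permutation-invariant $f$, satisfying Assumption 4.1 with these $J$ and $K$, such that $L_h=0$ for all $h$ and*

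$$\mathbb E\sup_h|R_h|\ge cKr_*^2 .$$

The proof is in Section A.4. Part (i) matches (4.1). The worst-case deviation grows linearly in $J$ only until $J$ is of order $\sqrt{AB/g}$, and it is independent of $J$ afterwards. Part (ii) matches (4.2) for each index set separately.

The examples may have large dimension $d$. We do not claim optimality for a fixed small $d$, or for a particular statistic such as the MMD.

### 4.3 Discussion: Bounding the critical radius

Let $\mathcal E(\epsilon)$ be the logarithm of the covering number of $\mathcal H$ at radius $\epsilon K/J$ in the supremum norm.

**Proposition 4.6.** *A number $r\in(0,1]$ is admissible whenever*

$$C\Big(r+\int_0^r\sqrt{\mathcal E(\epsilon)}\,d\epsilon\Big)\le\sqrt{n_w}\,r^2 .$$

*In particular:*

1. *If $\mathcal E(\epsilon)\le p\log(b/\epsilon)$ on $(0,1]$, with $p\ge1$ and $b\ge e$, then $r_*^2\le Cp\log(bn_w)/n_w$.*
2. *If $\mathcal E(\epsilon)\le b\epsilon^{-\alpha}$ on $(0,1]$, with $0<\alpha<2$, then $r_*^2\le C_{\alpha,b}\,n_w^{-2/(2+\alpha)}$.*

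The proof is in Section A.5. With the other parameters fixed, both cases give $\sqrt{n_w}\sup_h|R_h|\to0$ in probability. A uniform central limit theorem for $L_h$ therefore transfers to $F_h$.

The logarithm in the first case is necessary even for $p=1$. Take $J=K=1$ and $\Theta=\{1/N,2/N,\dots,1\}$. For $r\ge1/N$, a cover by sets of diameter $r$ needs at least $1/(2r)$ sets. Hence $r_*^2\ge c\log N/N$, and Theorem 4.5(ii) applies.

## 5. Application to kernel-based statistics

### 5.1 Maximum mean discrepancy

Let $k$ be a reproducing kernel with $k(u,u)\le\nu$ that is $\ell$-Lipschitz in each argument. Let $\gamma_h$ be the MMD between the laws of $h_{\mathcal X}(X_1)$ and $h_{\mathcal Y}(Y_1)$. For $m,n\ge2$, the unbiased estimator $\widehat\gamma_h^2=F_h$ of Gretton et al. (2012) corresponds to

$$f(\mathbf x,\mathbf y)=\frac{\sum_{i\ne j}k(x_i,x_j)}{m(m-1)}+\frac{\sum_{i\ne j}k(y_i,y_j)}{n(n-1)}-\frac{2\sum_{i,j}k(x_i,y_j)}{mn}.$$

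Use weight $1/(2m)$ on the first sample and $1/(2n)$ on the second, so that $n_w=2\min\{m,n\}$. Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ be the two component classes.

**Corollary 5.1.** *Theorems 4.2 and 4.4 apply with $A=8\ell$, $B=16\nu$, $J=32\ell$, $K=64\nu$ and*

$$g\le\frac1{2\sqrt{\min\{m,n\}}}\Big(\frac{\mathbb E\mathcal G(\mathcal H_{\mathcal X}(\mathbf X))}{\sqrt m}+\frac{\mathbb E\mathcal G(\mathcal H_{\mathcal Y}(\mathbf Y))}{\sqrt n}\Big).$$

*Moreover, put $\eta^2=C\nu\big(r_*^2+\log(4/\delta)/n_w\big)$. With probability at least $1-\delta$,*

$$|\widehat\gamma_h^2-\gamma_h^2|\le2\gamma_h\eta+\eta^2\qquad\text{for all }h\in\mathcal H.\tag{5.1}$$

The proof is in Section A.6. If the two complexities are $O(\sqrt m)$ and $O(\sqrt n)$, the uniform error is $O(\min\{m,n\}^{-1/2})$ for every ratio $m/n$. By (5.1), the error decreases to order $\eta^2$ as $\gamma_h\to0$.

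### 5.2 Dependence measures

The biased estimators of the Hilbert–Schmidt independence criterion and of squared distance covariance are V-statistics of order four in $N$ paired observations. Suppose that the kernel of such a V-statistic is bounded in absolute value by $\nu$ and is $\ell$-Lipschitz in each argument.

In a uniformly random index quadruple, the multiplicities $a_i,a_j$ of two distinct indices satisfy $\mathbb Ea_i=4/N$ and $\mathbb Ea_ia_j=12/N^2$. Hence Assumption 4.1 holds with uniform weights and $(A,B,J,K)=(4\ell,8\nu,24\ell,48\nu)$, and both theorems apply.

## 6. Application to minimum-MMD estimation

**Corollary 6.1.** *On the event (5.1), every minimizer $\widehat h$ of $\widehat\gamma_h^2$ over $\mathcal H$ satisfies*

$$\gamma_{\widehat h}\le\inf_{h\in\mathcal H}\gamma_h+4\eta .$$

The proof is in Section A.6. For a well-specified model, the squared MMD of the fitted generator is thus at most of order $r_*^2$, which Proposition 4.6 bounds. The corresponding bound of Ni and Huo (2024) is never of smaller order than $N^{-1/2}$.

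## 7. Comparison with other approaches

### 7.1 U-processes

For U-statistics of fixed order, uniform control of the Hájek remainder is classical (Nolan and Pollard, 1987; Sherman, 1994), and it leads to fast rates (Clémençon, Lugosi and Vayatis, 2008). Under uniform entropy conditions, that theory also applies to the MMD, and for parametric classes it avoids the logarithm. It relies on the Hoeffding decomposition having a bounded number of terms. Theorem 4.4 needs no such structure, and Section 4.3 shows that the logarithm is unavoidable in this generality.

### 7.2 Higher-order concentration and local complexities

Götze, Sambale and Sinulis (2018, Theorem 3) bound the upper tail of a supremum of nonlinear functions around its mean. Their bound uses expected suprema of norms of discrete gradients, and it leaves both these quantities and the mean to be estimated. Our bounds are stated directly in terms of the variance and the complexity of $\mathcal H$.

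The two conditions in Definition 4.3 are modeled on the entropy balance of Yang and Barron (1999) and on the fixed points of Bartlett, Bousquet and Mendelson (2005) and Koltchinskii (2006). What is new is that together they determine the worst-case nonlinear remainder.

## 8. Conclusion

We have found the optimal form of the uniform concentration inequality for two-sample statistics in terms of its original parameters, and we have introduced the true variance into its confidence term. We have also reduced the nonlinear process to an empirical process, with a sharp remainder. The universal constants are not optimized, so Lemma 3.1 can be numerically smaller when the two bounds have the same order.

## Appendix A. Technical proofs

The quantities $g$, $\sigma$ and $r_*$ can only decrease on passing to a subclass. By monotone convergence, it suffices to prove (4.2) and Theorem 4.2 for finite $\mathcal H$. We write $\mathbf Z'$ and $\mathbf Z''$ for independent copies of $\mathbf Z$.

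### A.1 Preliminary results

We use the standard inequalities of McDiarmid, Sudakov–Fernique and Dudley, Sudakov's minoration, and Gaussian concentration; see Boucheron, Lugosi and Massart (2013). We also use the following two results.

**Moment inequality** (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2). Let $W=W(\mathbf Z)$ be bounded, and let $W^{(i)}$ be obtained by replacing $Z_i$ with $Z_i'$. Put $V_+=\sum_i\mathbb E[(W-W^{(i)})_+^2\mid\mathbf Z]$. For $q\ge2$,

$$\|(W-\mathbb EW)_+\|_q\le2\sqrt{q\,\|V_+\|_{q/2}}.\tag{A.1}$$

Applying this to $\pm W$ shows that bounded differences $c_i$ imply $\|W-\mathbb EW\|_q\le4(q\sum_ic_i^2)^{1/2}$.

**Klein–Rio inequality** (Klein and Rio, 2005, Theorems 1.1(c) and 1.2(c)). Let $W$ be a countable supremum of sums $\sum_is_i(Z_i)$. Suppose that each summand is centered and bounded in absolute value by $b$, and that each sum has variance at most $\sigma^2$. Each tail of $W-\mathbb EW$ at level $x$ is then at most $\exp\{-x^2/(2\sigma^2+4b\mathbb EW+3bx)\}$. Consequently, for either sign, with probability at least $1-e^{-t}$,

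$$\pm(W-\mathbb EW)\le\sigma\sqrt{2t}+2\sqrt{bt\,\mathbb EW}+3bt.\tag{A.2}$$

This applies to the sums $\pm L_h$ with $b=B/n_w$, because $\operatorname{Var}L_h\le\operatorname{Var}F_h$.

Next, suppose that $W_1,\dots,W_Q\ge0$ satisfy $\|W_l\|_q\le a+bq$ for all $q\ge2$. Then, for $q\ge2$ and $t\ge1$,

$$\big\|\max_lW_l\big\|_q\le e\{a+b(q+\log Q)\},\qquad \Pr\{W_l>e(a+2bt)\}\le e^{-t}.\tag{A.3}$$

The first bound follows by using the moment of order $q+\log Q$. The second is Markov's inequality with exponent $2t$.

The following lemma isolates the replacement argument of Maurer (2016) and Maurer and Pontil (2019). For a function $Y$ on $\{\pm1\}^N$, let $\partial_iY$ be half the difference between its values at $\varepsilon_i=1$ and $\varepsilon_i=-1$.

**Lemma A.1.** *Let $(Y_h)$ be a finite family of centered functions of independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$. Suppose that Euclidean vectors $v_i(h)$ satisfy $|\partial_i(Y_h-Y_{h'})|\le|v_i(h)-v_i(h')|$ everywhere. Then, with independent standard Gaussian vectors $\zeta_i$,*

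$$\mathbb E\max_hY_h\le\sqrt{\pi/2}\;\mathbb E\max_h\sum_i\langle\zeta_i,v_i(h)\rangle .$$

*Proof.* Put $\kappa=\sqrt{\pi/2}$, so that $|v|=\kappa\,\mathbb E|\langle\zeta,v\rangle|$. Let $a_h,b_h$ be numbers with $|a_h-a_{h'}|\le|v(h)-v(h')|$. Then

$$\begin{aligned}\mathbb E\max_h(b_h+\varepsilon_1a_h)&=\tfrac12\max_{h,h'}(b_h+b_{h'}+a_h-a_{h'})\\&\le\tfrac12\,\mathbb E\max_{h,h'}\big(b_h+b_{h'}+\kappa|\langle\zeta,v(h)-v(h')\rangle|\big)\\&=\mathbb E\max_h\big(b_h+\kappa\langle\zeta,v(h)\rangle\big).\end{aligned}$$

The last step uses the symmetry in $h,h'$ to drop the absolute value, and then the symmetry of $\zeta$.

Write $Y_h=\sum_i\varepsilon_i\,\mathbb E[\partial_iY_h\mid\varepsilon_1,\dots,\varepsilon_{i-1}]$. Apply the displayed inequality conditionally for $i=N,N-1,\dots,1$. At step $i$, the sign $\varepsilon_i$ occurs only in the term being replaced. ∎

For the next lemma, suppose that $J<\infty$ and write $\rho=\rho_{K/J}$. Difference operators in distinct coordinates commute. Changing one coordinate at a time therefore gives

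$$|D^i_{yy'}f(\mathbf u)-D^i_{yy'}f(\mathbf v)|\le Kw_i\min\Big\{\rho(y,y'),\ \sum_jw_j\rho(u_j,v_j)\Big\}.\tag{A.4}$$

Define

$$P_L(\mathbf u,\mathbf v)=\sum_if(v_1,\dots,v_{i-1},u_i,v_{i+1},\dots,v_N),\qquad P_R(\mathbf u,\mathbf v)=f(\mathbf u)-P_L(\mathbf u,\mathbf v).$$

Up to nonrandom additive constants, $L_h$ and $R_h$ are the expectations over $\mathbf Z''$ of $P_L(h(\mathbf Z),h(\mathbf Z''))$ and $P_R(h(\mathbf Z),h(\mathbf Z''))$. With differences taken in the first argument,

$$D^i_{yy'}P_L(\mathbf u,\mathbf v)=D^i_{yy'}f(\mathbf v),\qquad D^i_{yy'}P_R(\mathbf u,\mathbf v)=D^i_{yy'}f(\mathbf u)-D^i_{yy'}f(\mathbf v).$$

Combine (A.4) with the identity $D^i_{yy'}-D^i_{\bar y\bar y'}=D^i_{y\bar y}-D^i_{y'\bar y'}$. This gives

$$\begin{aligned}&|D^i_{yy'}P_R(\mathbf u,\mathbf v)-D^i_{\bar y\bar y'}P_R(\bar{\mathbf u},\bar{\mathbf v})|\\&\qquad\le Kw_i\Big\{\rho(y,\bar y)+\rho(y',\bar y')+\sum_jw_j\rho(u_j,\bar u_j)+\sum_jw_j\rho(v_j,\bar v_j)\Big\}\end{aligned}\tag{A.5}$$

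and

$$|D^i_{yy'}P_L(\mathbf u,\mathbf v)-D^i_{\bar y\bar y'}P_L(\bar{\mathbf u},\bar{\mathbf v})|\le w_i\Big\{A|y-\bar y|+A|y'-\bar y'|+J\sum_jw_j|v_j-\bar v_j|\Big\}.\tag{A.6}$$

**Lemma A.2.** *For every finite $\mathcal H'\subseteq\mathcal H$ and either sign,*

$$\mathbb E\max_{h\in\mathcal H'}(\pm R_h)\le CJ\,g(\mathcal H'),\qquad \mathbb E\max_{h\in\mathcal H'}(\pm L_h)\le C(A+J)\,g(\mathcal H').$$

*Proof.* Let $(P,a)$ be $(\pm P_R,J)$ or $(\pm P_L,A+J)$. Let $Z_i^\varepsilon$ equal $Z_i$ if $\varepsilon_i=1$, and $Z_i'$ otherwise. Since $R_h$ and $L_h$ are centered, Jensen's inequality and exchangeability bound the expectation in question by $\mathbb E\max_hY_h(\varepsilon)$, where

$$Y_h(\varepsilon)=P\big(h(\mathbf Z^\varepsilon),h(\mathbf Z'')\big)-P\big(h(\mathbf Z^{-\varepsilon}),h(\mathbf Z'')\big).$$

Condition on the three samples. The function $Y_h$ is odd, hence centered. Also, $\partial_iY_h$ is the average of the two values $D^i_{h(Z_i)h(Z_i')}P(h(\mathbf Z^{\pm\varepsilon}),h(\mathbf Z''))$.

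Put $x_i(h)=(h(Z_i),h(Z_i'),h(Z_i''))$ and $e_i=|x_i(h)-x_i(h')|$. By (A.5) and (A.6),

$$|\partial_i(Y_h-Y_{h'})|\le2aw_i\Big(e_i+\sum_jw_je_j\Big)\le\sqrt8\,aw_i\Big(e_i^2+\sum_jw_je_j^2\Big)^{1/2}.$$

Thus Lemma A.1 applies with $v_i(h)=\sqrt8\,aw_i\big(x_i(h),(\sqrt{w_j}\,x_j(h))_{j\le N}\big)$. These vectors satisfy

$$\sum_i|v_i(h)-v_i(h')|^2\le\frac{16a^2}{n_w}\sum_iw_ie_i^2 .$$

By the Sudakov–Fernique inequality,

$$\mathbb E\max_hY_h\le Ca\,\mathbb E\max_h\sum_i\sqrt{w_i/n_w}\,\langle\zeta_i,x_i(h)\rangle\le3Ca\,g(\mathcal H').\qquad∎$$

The last two lemmas of this subsection concern only the class, and they hold for every $\Delta>0$.

**Lemma A.3.** *(a) Let $S=\max_h\sum_iw_i\varphi_{h,i}(Z_i)$ be a finite maximum, with $0\le\varphi_{h,i}\le1$. Then $\|S\|_q\le2\mathbb ES+4q/n_w$ for $q\ge2$.*

*(b) Let $\mathcal H'$ be finite with $d_\Delta$-diameter at most $r$, and let $h_0\in\mathcal H'$. Then $S=\max_{h\in\mathcal H'}\sum_iw_i\rho_\Delta(h(Z_i),h_0(Z_i))^2$ satisfies*

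$$\|S\|_q\le C\big(r^2+g(\mathcal H')/\Delta+q/n_w\big).$$

*Proof.* (a) If $h$ attains the maximum, then $S-S^{(i)}\le w_i\varphi_{h,i}(Z_i)$. Hence $V_+\le S/n_w$, and (A.1) gives

$$\|S\|_q\le\mathbb ES+2\sqrt{q\|S\|_q/n_w}\le\mathbb ES+\tfrac12\|S\|_q+2q/n_w .$$

(b) By symmetrization,

$$\mathbb ES\le r^2+2\,\mathbb E\max_h\sum_i\varepsilon_iw_i\rho_\Delta(h(Z_i),h_0(Z_i))^2 .$$

The function $\rho_\Delta(\cdot,y)^2$ is $(2/\Delta)$-Lipschitz. Apply Lemma A.1 with $v_i(h)=2w_ih(Z_i)/\Delta$, and then Sudakov–Fernique with $w_i^2\le w_i/n_w$. This gives $\mathbb ES\le r^2+Cg(\mathcal H')/\Delta$. Now use (a). ∎

**Lemma A.4.** *There is a universal $C_0\ge128$ with the following property. If $r^2\ge C_0(g/\Delta+1/n_w)$, then $\mathcal H$ is a union of $Q$ sets of $d_\Delta$-diameter at most $r$, with $1+\log Q\le n_wr^2$.*

*Proof.* Let $Q_0=\lceil\exp(n_wr^2/128)\rceil$. Suppose that $\mathcal H$ contains $Q_0$ elements at pairwise distances greater than $r/2$.

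For each pair, $\sum_in_ww_i\rho_\Delta(h(Z_i),h'(Z_i))^2$ is a sum of independent $[0,1]$-valued variables with mean at least $n_wr^2/4$. By Chernoff's bound, it is below $n_wr^2/8$ with probability at most $\exp(-n_wr^2/32)$. There are at most $2\exp(n_wr^2/64)$ pairs, and $n_wr^2\ge128$. So with probability at least $1/2$, all pairs satisfy

$$\sum_iw_i|h(Z_i)-h'(Z_i)|^2\ge\Delta^2r^2/8 .$$

Apply Sudakov's minoration on this event. The conditional Gaussian complexity is always nonnegative, so

$$g\ge c\Delta r\sqrt{\log Q_0/n_w}\ge c'\Delta r^2 .$$

This is impossible when $C_0>1/c'$.

A maximal set with pairwise distances greater than $r/2$ therefore has $Q<\exp(n_wr^2/128)$ elements. The balls of radius $r/2$ around these elements form the required cover. ∎

### A.2 Proof of Theorem 4.4

Let $\Delta=K/J$ and $\rho=\rho_\Delta$.

*Step 1: one transform.* This step is a second-order concentration bound of the type proved by Götze and Sambale (2016). With $y=h(Z_i)$ and $y'=h(Z_i')$,

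$$R_h-R_h^{(i)}=D^i_{yy'}f(h(\mathbf Z))-\mathbb E_{\mathbf Z''}D^i_{yy'}f(h(\mathbf Z'')).\tag{A.7}$$

Given $Z_i$ and $Z_i'$, this is a centered function of $(Z_j)_{j\ne i}$ with bounded differences $Kw_iw_j$. Its $L^q$ norm is therefore at most $4Kw_i\sqrt{q/n_w}$. For both $R_h$ and $-R_h$, the inequalities of Minkowski and Jensen give

$$\|V_+\|_{q/2}\le\sum_i\|R_h-R_h^{(i)}\|_q^2\le16K^2q/n_w^2 .$$

By (A.1),

$$\|R_h\|_q\le16Kq/n_w.\tag{A.8}$$

*Step 2: one set of the cover.* Let $r$ be admissible, with cover $\mathcal H_1,\dots,\mathcal H_Q$. Fix $l$ and $h_0\in\mathcal H_l$, and put $W=\max_{h\in\mathcal H_l}|R_h-R_{h_0}|$. We have

$$W\le\max_{h\in\mathcal H_l}(R_h-R_{h_0})+\max_{h\in\mathcal H_l}(R_{h_0}-R_h).$$

Lemma A.2 therefore gives $\mathbb EW\le CJg(\mathcal H_l)\le CKr^2$.

Let $S$ be the variable of Lemma A.3(b) for $\mathcal H_l$, so that $\|S\|_q\le C(r^2+q/n_w)$. Let $h$, chosen as a function of $\mathbf Z$, attain the maximum in $W$. Average (A.5) over $\mathbf Z''$ and use the Cauchy–Schwarz inequality to get

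$$(W-W^{(i)})_+\le Kw_i\Big\{\rho(h(Z_i),h_0(Z_i))+\rho(h(Z_i'),h_0(Z_i'))+\sqrt S+r\Big\}.$$

Square, average over $Z_i'$, and sum over $i$. Since $\mathbf Z'$ is independent of the choice of $h$, we obtain $V_+\le8K^2(S+r^2)/n_w$. By (A.1),

$$\|W\|_q\le CKr^2+CK\sqrt{\frac q{n_w}\Big(r^2+\frac q{n_w}\Big)}\le CK\Big(r^2+\frac q{n_w}\Big).$$

By (A.8), the same bound holds for $\max_{h\in\mathcal H_l}|R_h|$.

*Step 3: the whole class.* Apply (A.3) with $\log Q\le n_wr^2$. This gives $\|\max_h|R_h|\|_q\le CK(r^2+q/n_w)$. If $r_*<1$, let $r$ decrease to $r_*$ to obtain (4.2).

If $r_*=1$, note from (A.4) and (A.7) that $R_h$ has bounded differences $Kw_i$. It is centered, so $|R_h|\le K$, and (4.2) holds again.

*Step 4: the remaining claims.* The lower bound in (4.3) follows from Definition 4.3 and $n_w\ge1$. For the upper bound, we may assume $g<\infty$. Take $r^2=C_0(g/\Delta+1/n_w)$ in Lemma A.4. Every set in the resulting cover has complexity at most $g\le\Delta r^2$, so $r$ is admissible.

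By (4.2) and (A.3), $\sup_h|R_h|\le CK(r_*^2+t/n_w)$ outside an event of probability at most $e^{-t}$. Moreover,

$$\Big|T-\sup_h|L_h|\Big|\le\sup_h|R_h|.$$

Applying both sides of (A.2) to $\sup_h|L_h|$ proves (4.4). The total failure probability is at most $3e^{-t}\le\delta$. ∎

### A.3 Proof of Theorem 4.2

The minima defining $\Phi$ and $\Lambda$ are nonrandom, so we may treat their cases separately. The oscillation of $f$ is at most $B$. Hence $T\le B$, which settles the case $\Phi=B$.

*Case 1: $\Phi=(A+J)g$.* By Lemma A.2, $\mathbb E\max_h\pm(F_h-\mathbb EF_h)\le C\Phi$. Each of these two maxima has bounded differences $Bw_i$. McDiarmid's inequality gives $T\le C\Phi+B\sqrt{t/(2n_w)}$ with probability at least $1-2e^{-t}$. This suffices if $\Lambda=B\sqrt{t/n_w}$.

Otherwise, apply (A.2) separately to $\max_hL_h$ and $\max_h(-L_h)$. With Lemma A.2, this gives

$$\max_h|L_h|\le C\Phi+\sigma\sqrt{2t}+4Bt/n_w$$

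with probability at least $1-2e^{-t}$. By (4.2), (4.3) and (A.3), $\max_h|R_h|\le C(Jg+Kt/n_w)$ with probability at least $1-e^{-t}$. Adding the two bounds proves the claim.

*Case 2: $\Phi=\sqrt{ABg}$.* In this case we take $\Delta=B/A$, so that $\Phi=B\sqrt{g/\Delta}$. We first find $h_1,\dots,h_Q\in\mathcal H$ and a map $\pi:\mathcal H\to\{h_1,\dots,h_Q\}$ such that

$$S=\max_h\sum_iw_i\rho_\Delta\big(h(Z_i),(\pi h)(Z_i)\big)$$

satisfies

$$\mathbb ES\le C\sqrt{g/\Delta},\qquad u:=\log Q\le Cn_wg/\Delta.\tag{A.9}$$

Suppose first that $n_wg\le\Delta$. Take $Q=1$ and any $h_1$. For fixed $\mathbf Z$ and any $h$, the Gaussian expectation in the definition of $g$ is at least its value for $\{h,h_1\}$. That value is a universal constant times $(n_w^{-1}\sum_iw_i|h(Z_i)-h_1(Z_i)|^2)^{1/2}$. By Cauchy–Schwarz,

$$\mathbb ES\le C\sqrt{n_w}\,g/\Delta\le C\sqrt{g/\Delta}.$$

Suppose next that $n_wg>\Delta$. Use Lemma A.4 with $r^2=2C_0g/\Delta$. Choose $h_l$ in the $l$th set, and let $\pi h$ be the chosen element of a set containing $h$. Let $S_l$ be the variable of Lemma A.3(b) for the $l$th set, with $h_0=h_l$. Then $S^2\le\max_lS_l$, and (A.3) gives $\mathbb E\max_lS_l\le Cr^2$. This proves (A.9).

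Assumption 4.1 gives $|F_h-F_{\pi h}|\le BS$. Hence

$$T\le T_0+B(S+\mathbb ES),\qquad T_0=\max_{l\le Q}|F_{h_l}-\mathbb EF_{h_l}|.$$

Use Lemma A.3(a), (A.3) and $S\le1$. With probability at least $1-e^{-t}$,

$$B(S+\mathbb ES)\le C\Phi+CB\min\{1,t/n_w\}\le C(\Phi+\Lambda).$$

It remains to bound $T_0$. By (A.9), $B\sqrt{u/n_w}\le C\Phi$. McDiarmid's inequality and a union bound give

$$T_0\le B\sqrt{(t+u)/(2n_w)}$$

with probability at least $1-2e^{-t}$. This suffices if $u\ge t$ or $\Lambda=B\sqrt{t/n_w}$.

In the remaining case, $u<t$ and $\Lambda=(B+K)t/n_w$. The proof of (A.8) uses only $K$, so (A.8) also holds when $J=\infty$. Apply (A.2) to each single sum $\pm L_{h_l}$, apply (A.8) and (A.3) to each $R_{h_l}$, and take a union bound. With probability at least $1-3e^{-t}$,

$$T_0\le\sigma\sqrt{2(t+u)}+C(B+K)(t+u)/n_w\le\sigma\sqrt{2t}+C\Phi+C\Lambda .$$

Here we used $\sigma\sqrt{2u}\le B\sqrt{u/n_w}$. The total failure probability is at most $4e^{-t}=\delta$. ∎

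### A.4 Proof of Theorem 4.5

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{\pm1\}^Q$, and let $\bar\xi_l$ be the average of their $l$th coordinates. For $Q\ge2$,

$$\mathbb E\max_l\bar\xi_l\ge c_0\min\Big\{1,\sqrt{\frac{\log Q}N}\Big\},\qquad \mathbb E\max_l\bar\xi_l^{\,2}\le\frac{C\log Q}N.\tag{A.10}$$

The second bound follows from Hoeffding's inequality. The first is a case of Sudakov's minoration for Bernoulli processes (Talagrand, 2021, Chapter 6). That result states that $Q$ vectors with pairwise Euclidean distances at least $a$, and entries bounded in absolute value by $b$, have Rademacher complexity at least $c\min\{a\sqrt{\log Q},a^2/b\}$. Here $a=\sqrt{2/N}$ and $b=1/N$.

#### A.4.1 A family of statistics

Let $a:\Theta\to\mathbb R^Q$ satisfy

$$\|a(\theta)\|_1\le\alpha,\qquad\|a(\theta)-a(\theta')\|_1\le|\theta-\theta'| .$$

Let $\psi$ be smooth, with $|\psi|\le\psi_0$, $|\psi'|\le\psi_1$ and $|\psi''|\le\psi_2$ on $[-1,1]$. On $\mathcal U=\{\pm\lambda\}^Q\times\Theta$, define

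$$f\big((\lambda\xi_i,\theta_i)_{i\le N}\big)=\sum_{l=1}^Q\Big(\frac1N\sum_{i=1}^Na_l(\theta_i)\Big)\psi(\bar\xi_l).\tag{A.11}$$

This statistic is permutation invariant. In the location model, $F_{h_\theta}=\sum_la_l(\theta)\psi(\bar\xi_l)$.

**Lemma A.5.** *The statistic (A.11) satisfies Assumption 4.1 with the constants*

$$A'=\psi_0+\frac{\alpha\psi_1}\lambda,\quad B'=2\alpha(\psi_0+\psi_1),\quad J'=2\psi_1+\frac{2\alpha(\psi_1+\psi_2)}\lambda,\quad K'=8\alpha\psi_1+4\alpha\psi_2 .$$

*If $\psi$ is even, then $L_{h_\theta}=0$ for every $\theta$.*

*Proof.* For $y=(\lambda\xi,\theta)$ and $y'=(\lambda\xi',\theta')$, put $x=\|a(\theta)-a(\theta')\|_1$ and $\chi=\mathbf 1\{\xi\ne\xi'\}$. Then

$$x\le\min\{|y-y'|,\,2\alpha\},\qquad\chi\le\min\{1,\,|y-y'|/(2\lambda)\}.$$

Split each change of an argument into a change of $\theta$ and a change of $\xi$. This gives $N|D^i_{yy'}f|\le\psi_0x+2\alpha\psi_1\chi$.

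Now multiply the mixed differences by $N^2$. Those in $(\theta_i,\theta_j)$, $(\theta_i,\xi_j)$, $(\xi_i,\theta_j)$ and $(\xi_i,\xi_j)$ are bounded by $0$, $2\psi_1x$, $4\alpha\psi_1\chi$ and $4\alpha\psi_2\chi$, respectively. The stated constants follow.

Finally, $\mathbb E[\psi(\bar\xi_l)\mid\xi_i]$ depends on a single sign. If $\psi$ is even, it takes the same value for both signs. ∎

#### A.4.2 Proof of part (i)

We give three examples.

*First example.* Let $\mathcal U=\{\pm B/(2A)\}$, and let $f$ be $A$ times the sample average. Use the single transform $h(\xi)=B\xi/(2A)$ of a uniform sign. Then $g=0$ and $\mathbb ET\ge cB/\sqrt N$.

*Second example.* Use the same $f$ on $\{\pm b\}$, where $b=\min\{g_0,B/(2A)\}$. Take $Q=\lceil e^N\rceil$, and let the transforms be $b$ times the coordinate maps of $\{\pm1\}^Q$. Then $g\le b\le g_0$, and (A.10) gives $\mathbb ET\ge c\min\{Ag_0,B\}$.

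*Third example.* Put $s=\min\{1,\sqrt{Ag_0/B}\}$. If $s<N^{-1/2}$, then $\sqrt{ABg_0}<B/\sqrt N$, and the first example already proves (i). So assume $s\ge N^{-1/2}$.

Let $Q=\lceil e^{Ns^2}\rceil$, so that $Ns^2\le\log Q\le2Ns^2$. Let $\Theta$ consist of the standard basis vectors of $\mathbb R^Q$ multiplied by $g_0/(2s)$. The location model on $\Theta$ has

$$g\le\frac{g_0}{2s}\sqrt{\frac{2\log Q}N}\le g_0 .$$

In (A.11), take $a(\theta)=\theta/2$, so that $\alpha=g_0/(4s)$, and take

$$\psi(x)=b\kappa s\tanh\frac x{\kappa s},\qquad b=\frac1{4\kappa}\min\Big\{\frac As,\ \frac{Bs}{g_0},\ J\Big\},$$

where $\kappa\ge1$ is a universal constant chosen below. We may take $\psi_0=b\kappa s$ and $\psi_1=b$. For large $\lambda$, Lemma A.5 gives $A'\le A$, $B'\le B$ and $J'\le J$.

Since $\psi$ is odd, every $F_{h_\theta}$ is centered. The inequality $\tanh z\ge z-z^2$ and (A.10) give

$$\mathbb E\max_l\psi(\bar\xi_l)\ge bs(c_0-C/\kappa)\ge c_0bs/2$$

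when $\kappa$ is large enough. Therefore

$$\mathbb ET\ge cg_0b\ge c\min\{Ag_0/s,\ Bs,\ Jg_0\}=c\min\{\sqrt{ABg_0},\ B,\ Jg_0\}.$$

To finish, observe that

$$\min\{(A+J)g_0,\sqrt{ABg_0},B\}\le\min\{Ag_0,B\}+\min\{\sqrt{ABg_0},B,Jg_0\}.$$

The best of the three examples proves (i). ∎

#### A.4.3 Separated trees

A *separated tree* in a finite Euclidean set $\Theta$ is a rooted tree whose nodes are nonempty subsets of $\Theta$. Each non-leaf node $V$ has $n(V)\ge2$ children, which are subsets of $V$, and a scale $\tau(V)>0$. We require two properties.

- Distinct children of $V$ are at distance at least $\tau(V)$ from each other.
- Every non-leaf child $W$ of $V$ satisfies $\tau(W)\le\tau(V)/4$.

The *size* of the tree is the minimum, over paths from the root to a leaf, of the sum of $\tau(V)\sqrt{\log n(V)}$ over the non-leaf nodes of the path. Let $s(\Theta)$ be the largest size of such a tree.

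The next lemma is Talagrand's tree form of the majorizing measure theorem (Talagrand, 2021, Chapter 3). For completeness we include a proof, which follows his greedy partitioning method.

**Lemma A.6.** *For every finite Euclidean set $\Theta$, we have $\mathcal G(\Theta)\le Cs(\Theta)$.*

*Proof.* Let $s_x(E)$ be the maximum of $s$ over the subsets of $E$ with diameter at most $x$, and put $\Psi_x(E)=\sum_{j=0}^5s_{2^{-j}x}(E)$. We claim that every nonempty $E\subseteq\Theta$ with diameter at most $x$ satisfies

$$\mathcal G(E)\le24\Psi_x(E)+6x.\tag{A.12}$$

This is trivial when $x$ is below the smallest distance in $\Theta$. It therefore suffices to deduce the claim for $x$ from the claim for $x/2$.

Start with $E^1=E$. While $E^l$ is nonempty, choose $\theta_l\in E^l$ to maximize $s(E^l\cap\mathbb B(\theta_l,x/64))$, where $\mathbb B$ denotes a closed ball. Call the maximum $b_l$. Set

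$$E_l=E^l\cap\mathbb B(\theta_l,x/4),\qquad E^{l+1}=E^l\setminus E_l .$$

The numbers $b_l$ are nonincreasing, and $s_{x/64}(E_l)\le b_l$.

The balls $\mathbb B(\theta_l,x/64)$ have diameter at most $x/32$ and mutual distances at least $x/8$. For $l\ge2$, join optimal trees from the first $l$ of them under a root of scale $x/8$. This gives $s(E)\ge(x/8)\sqrt{\log l}+b_l$, which also holds for $l=1$. Consequently,

$$\Psi_{x/2}(E_l)\le\Psi_x(E)-s(E)+b_l\le\Psi_x(E)-(x/8)\sqrt{\log l}.$$

Translate $E$ so that it contains the origin. By Gaussian concentration, $\max_{\theta\in E_l}\langle\zeta,\theta\rangle$ exceeds $\mathcal G(E_l)+x(2\sqrt{\log l}+z)$ with probability at most $l^{-2}e^{-z^2/2}$. Summing over $l$ and integrating over $z\ge0$ gives

$$\mathcal G(E)\le\max_l\big\{\mathcal G(E_l)+3x\sqrt{\log l}\big\}+3x .$$

Each $E_l$ has diameter at most $x/2$. The last two displays and the claim for $x/2$ now give (A.12).

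Finally, take $x=\operatorname{diam}\Theta$. We have $\Psi_x(\Theta)\le6s(\Theta)$, and a tree with two leaves shows that $x\sqrt{\log2}\le s(\Theta)$. ∎

#### A.4.4 Proof of part (ii)

By rescaling $\mathcal U$ and $f$, we may assume $J=K=1$. We take $\lambda=1$. It suffices to construct a statistic whose constants $J'$ and $K'$ are bounded by a universal constant, and then to divide by that constant. Let $C_1\ge8$ be a universal constant chosen below.

Suppose first that $r_*^2\le C_1/N$. Use (A.11) with $Q=1$, $a\equiv1$ and $\psi(x)=x^2$. The variable $N\bar\xi_1^{\,2}-1$ is centered, has variance $2(N-1)/N\ge1$, and has a bounded fourth moment. Hölder's inequality gives $\mathbb E|R_h|\ge c/N$, as required.

Now suppose that $r_*^2>C_1/N$, and put $r=r_*/2$.

*Step 1: finding a tree.* Take a maximal subset of $\Theta$ with pairwise distances greater than $r/2$, and let $Q_0$ be its cardinality. The balls of radius $r/2$ around its points cover $\Theta$. Since $r$ is not admissible, one of the following holds.

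- We have $\log Q_0>Nr^2-1\ge Nr^2/2$. In this case, use the $Q_0$ points as the children of a root of scale $r/2$.
- The intersection $E$ of $\Theta$ with one of the balls satisfies $\mathcal G(E)>\sqrt Nr^2$. In this case, apply Lemma A.6 to $E$.

Either way, $\Theta$ contains a separated tree with root scale at most $r$ and size at least $c\sqrt Nr^2$.

*Step 2: defining the statistic.* Index the coordinates of the cube by the non-root nodes. For a node $W$ with parent $V$, put

$$\beta_W=\tau(V)/4,\qquad a_W(\theta)=\min\big\{\beta_W,\ (2\beta_W-\operatorname{dist}(\theta,W))_+\big\},\qquad\theta\in\mathbb R^p .$$

The sets $O_W=\{a_W>0\}$ of distinct siblings are disjoint. If $W'$ is a proper descendant of $W$, then $\beta_{W'}\le\beta_W/4$, and hence

$$O_{W'}\subseteq\{\theta:\operatorname{dist}(\theta,W)<\beta_W/2\}.$$

For each $\theta$, the nodes with $a_W(\theta)>0$ therefore form a chain, and

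$$\|a(\theta)\|_1\le\frac r4\sum_{j\ge0}4^{-j}\le r .$$

The same two facts show that the shells $\{\beta_W<\operatorname{dist}(\cdot,W)<2\beta_W\}$ are pairwise disjoint. Along a segment parametrized by arc length, $a_W$ is 1-Lipschitz. Outside its shell it takes its maximum or minimum value, so its derivative vanishes there wherever it exists. Integrating along the segment gives $\|a(\theta)-a(\theta')\|_1\le|\theta-\theta'|$.

Use (A.11) with this map $a$, with $\alpha=r$, and with

$$\psi(x)=\sqrt{x^2+\kappa^2r^2},$$

where $\kappa\in(0,1]$ is a universal constant chosen below. We may take $\psi_1=1$ and $\psi_2=1/(\kappa r)$. Lemma A.5 gives $J',K'\le C/\kappa$ and $L_{h_\theta}=0$. Since $\psi(x)\le|x|+\kappa r$, we also have

$$\mathbb EF_{h_\theta}\le r\big(N^{-1/2}+\kappa r\big)\qquad\text{for all }\theta\in\Theta.\tag{A.13}$$

*Step 3: a greedy path.* Start at the root, and repeatedly move to the child $W$ with the largest $\bar\xi_W$, breaking ties by a fixed rule. Let $\widehat\theta$ be a point of the final leaf. Then $a_W(\widehat\theta)=\beta_W$ for every non-root node $W$ on the path. Since $\psi(x)\ge\max\{x,0\}$,

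$$\max_\theta F_{h_\theta}\ge\sum_{V\text{ non-leaf, on the path}}\frac{\tau(V)}4\max_{W\text{ child of }V}\bar\xi_W .$$

The event that the path reaches $V$ is independent of the averages attached to the children of $V$. Also, $\log n(V)\le\log|\Theta|\le N$. By (A.10) and the lower bound on the size of the tree,

$$\mathbb E\max_\theta F_{h_\theta}\ge\frac{c_0}{4\sqrt N}\,\mathbb E\sum_{V\text{ non-leaf, on the path}}\tau(V)\sqrt{\log n(V)}\ge c_1r^2,$$

where $c_1\in(0,1]$ does not depend on $\kappa$ or $C_1$.

Choose $\kappa=c_1/4$ and $C_1=64/c_1^2$. Then $N^{-1/2}\le c_1r/4$, so the right side of (A.13) is at most $c_1r^2/2$. Since $L_{h_\theta}=0$, we conclude that

$$\mathbb E\max_\theta R_{h_\theta}\ge c_1r^2/2=c_1r_*^2/8.\qquad∎$$

### A.5 Proof of Proposition 4.6

Let $\Delta=K/J$. Cover $\mathcal H$ by $\exp\mathcal E(r/2)$ balls of radius $\Delta r/2$ in the supremum norm. Each has $d_\Delta$-diameter at most $r$. Since

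$$\frac r2\sqrt{\mathcal E(r/2)}\le\int_0^r\sqrt{\mathcal E(\epsilon)}\,d\epsilon,$$

the hypothesis gives $1+\mathcal E(r/2)\le n_wr^2$.

The Gaussian process defining $g$ has increments with standard deviation at most $\|h-h'\|_\infty/\sqrt{n_w}$. By Dudley's inequality, each set of the cover has complexity at most $C\Delta n_w^{-1/2}\int_0^r\sqrt{\mathcal E(\epsilon)}\,d\epsilon$. This is at most $\Delta r^2$ when the constant in the hypothesis is large enough.

In the two special cases, the integral is at most $Cr\sqrt{p\log(b/r)}$ and $C_{\alpha,b}\,r^{1-\alpha/2}$, respectively. Solving for $r$ gives the stated rates. If the solution exceeds $1$, the bound follows from $r_*\le1$. ∎

### A.6 Proofs of Corollaries 5.1 and 6.1

Put $x=\min\{\ell|y-y'|,2\nu\}$, so that $|k(y,z)-k(y',z)|\le x$ for all $z$. The differences of $f$ are bounded as follows.

- A first difference in the first sample is at most $4x/m=8w_ix$.
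- A mixed difference within the first sample is at most $4x/(m(m-1))\le32w_iw_jx$.
- A mixed difference across the samples is at most $4x/(mn)=16w_iw_jx$.

The second sample is symmetric. This gives the constants. The bound on $g$ follows by taking the suprema over the two samples separately.

Let $\omega_h$ be the difference of the two population mean embeddings, and let $\widehat\omega_h$ be its empirical version. Then $\|\omega_h\|=\gamma_h$ and $\mathbb E\widehat\gamma_h^2=\gamma_h^2$. Conditioning on one observation at a time gives

$$L_h=2\langle\omega_h,\widehat\omega_h-\omega_h\rangle .$$

The biased estimator $\|\widehat\omega_h\|^2$ differs from $\widehat\gamma_h^2$ by at most $2\nu(1/m+1/n)\le8\nu/n_w$. Therefore

$$\|\widehat\omega_h-\omega_h\|^2=\|\widehat\omega_h\|^2-\gamma_h^2-L_h\le R_h+8\nu/n_w .$$

By Theorem 4.4, with probability at least $1-\delta$ we have $|R_h|+8\nu/n_w\le\eta^2$ for all $h$. On this event $|L_h|\le2\gamma_h\eta$, and (5.1) follows.

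Finally, on the event (5.1), every $h\in\mathcal H$ satisfies

$$(\gamma_{\widehat h}-\eta)^2-2\eta^2\le\widehat\gamma_{\widehat h}^2\le\widehat\gamma_h^2\le(\gamma_h+\eta)^2 .$$

Hence $\gamma_{\widehat h}\le\gamma_h+(2+\sqrt2)\eta$, which proves Corollary 6.1. ∎
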